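# Learning Typical Finite Automata from Random Walks with a Nearly Quadratic Number of Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line prediction of a deterministic finite automaton whose graph is arbitrary, whose state labels are random, and whose input is a random walk. For $n$ states and failure probability $\delta$ over the labels, Freund, Kearns, Ron, Rubinfeld, Schapire and Sellie gave an efficient learner that uses a reset and makes $\tilde O(n^5/\delta^2)$ expected mistakes. We lower this to $\tilde O(n^2/\delta)$. Only $O(n\log(n/\delta))$ of these mistakes are wrong predictions, and the rest are abstentions. If wrong predictions are forbidden, we show that $\tilde O(n^3/\delta)$ abstentions suffice and that $\tilde\Omega(n^2/\delta)$ are necessary. Without a reset, for strongly connected graphs and fixed $\delta$, we lower the mistake bound from $\tilde O(n^{46})$ to $\tilde O(n^5)$.

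## 1. INTRODUCTION

Freund *et al.* [6] showed that a finite automaton can be learned by watching a random walk on it, provided that its states are labeled at random. The graph may be chosen by an adversary. At each step the learner either predicts the next label or abstains. A wrong answer is a *prediction mistake*, and an abstention is a *default mistake*. In one version of the model a default returns the machine to its start state. In the other the walk is never interrupted.

This paper improves both of their main theorems. The table gives prediction mistakes followed by expected default mistakes, with logarithmic factors omitted.

| Setting | Freund *et al.* [6] | This paper |
|---|---|---|
| Reset | $0,\ \ n^5/\delta^2$ | $n,\ \ n^2/\delta$ (Theorem 1) |
| Reset, no wrong predictions allowed | $0,\ \ n^5/\delta^2$ | $0,\ \ n^3/\delta$ (Theorem 2) |
| No reset, $\delta$ fixed | $n^{21},\ \ n^{46}$ | $n^5,\ \ n^5$ (Theorem 9) |

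The algorithm of [6] recognizes a state by its *signature*, the tree of labels below it, and explores every signature to the same depth. We first show that depth about $\log(n^2/\delta)$ suffices, which is half the depth used there. A typical state needs only about $\log n$ levels, and this suggests a further saving of a factor $n$.

The difficulty is that the learner does not know which states need more. If it confuses two states, it files later observations in the wrong place, and these errors can cause further ones. Our main algorithm controls this in three ways.

- A signature is stored only after a test that certifies it as the signature of *some* state. The test is valid even when the learner is wrong about its position.
- An observation is used to deepen a signature only if the recently used signatures are at least as deep. An error that is cheap to repair therefore cannot spoil an expensive test.
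- After an error, the recently used signatures are suspended for a limited number of visits. Suspending innocent signatures costs only a logarithmic factor.

We do not show that the exponents of $n$ are optimal. For learners that never predict wrongly, Theorem 15 determines the dependence on $\delta$ up to logarithmic factors, but leaves a gap of a factor $n$.

Sections 2 and 3 review earlier work and fix notation. Sections 4 and 5 treat the two models, each giving first the combinatorics and then the algorithm. Section 6 treats very small $\delta$ and proves the lower bound.

## 2. HISTORY OF THE PROBLEM

If computation is unrestricted, the halving algorithm predicts any $n$-state automaton with $O(n\log n)$ mistakes [10]. Efficient passive learning is harder: Kearns and Valiant [8] ruled it out in the distribution-free setting under cryptographic assumptions.

Learners that choose their inputs fare better. Angluin [1] learned automata from queries and counterexamples. Rivest and Schapire [11] removed the reset by running one copy of a learner for each outcome of a homing sequence. Ron and Rubinfeld [12] dispensed with counterexamples when the cover time is small. Angluin *et al.* [2] studied queries to automata with helpful or random state labels.

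Average-case analysis goes back to Trakhtenbrot and Barzdin' [13], who proved that random labels give distinguishing words of logarithmic length on every graph. Freund *et al.* [6] used this to obtain the passive algorithms that we improve. Later passive results include those of Angluin and Chen [3], with state information, and Cheng [5], with one label per word. Both assume a random transition table. For an arbitrary graph with random binary labels, we know of no published improvement on the mistake bounds of [6].

We take from [6] the use of signatures, local homing sequences, and the plan of removing the reset by running many copies of a learner. Letting the available evidence govern the identification of states is familiar from state-merging algorithms [4, 9]. Lemma 3 sharpens [6, Lemma 11 and Theorem 2] using the spanning-forest idea behind the equivalence test of Hopcroft and Karp [7].

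## 3. PRELIMINARIES

An automaton has $n\ge2$ states, a start state $q_0$, input alphabet $\{0,1\}$, and a labeling $\gamma$ of its states by $+$ and $-$. We write $qx$ for the state reached from $q$ on the word $x$, and $q\langle x\rangle$ for the $|x|+1$ labels seen on the way.

A property holds for *uniformly almost all* automata if, for every graph, it holds with probability at least $1-\delta$ when the labels are independent fair coins. We assume $0<\delta\le1/2$ and put $K=\log(n/\delta)$. Logarithms are binary, and $\tilde O,\tilde\Omega$ hide powers of $K$.

At trial $t>0$ the learner receives a fair bit $b_t$, and the machine moves to $q_t=q_{t-1}b_t$. At every trial the learner outputs $+$, $-$ or "?", and then sees $\gamma(q_t)$. In the *No-Reset Model* this continues forever. In the *Reset-on-Default Model*, "?" ends the current *run*, and a new run begins at $q_0$ with trial 0. We regard each run as reading a prefix of its own infinite random word.

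The learner knows $n$ and $\delta$. It is *efficient* if its time per trial is polynomial in $n$ and $1/\delta$.

A *tree* $\sigma$ of depth $j$ assigns a label to every word of length at most $j$. The empty tree has depth $-1$. The subtree $\sigma/b$ is the tree $x\mapsto\sigma(bx)$. The *$j$-signature* $\Sigma_j(q)$ is the depth-$j$ tree $x\mapsto\gamma(qx)$. A tree *fits* $q$ if it is a signature of $q$, and it is *genuine* if it fits some state.

Let $d(p,q)$ be the length of a shortest word $x$ with $\gamma(px)\ne\gamma(qx)$. If there is none, then $d(p,q)=\infty$ and the states are *equivalent*. Identifying equivalent states gives the *reduced* automaton, which has the same observable behavior.

We use two results from [6].

**Fact A** ([6], Section 4.2, Lemma 3 and the proof of Lemma 4). *Suppose inequivalent states have different $d$-signatures. Algorithm* **Reset***, run with depth $d$, makes no prediction mistakes, identifies at most $n$ states, and makes $O(nd2^d)$ expected default mistakes. Its first stage finds $\Sigma_d(q_0)$ with $O(d2^d)$ expected defaults. Its time per trial is polynomial in $n$ and $2^d$.*

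**Fact B** ([6], Lemma 6). *In a strongly connected graph with $n\ge4r$ states, every state is the start of a walk of length at most $r+r^2/(\log(n/r)-1)$ that visits $r$ distinct states.*

Finally, view a set of pairs of distinct states as an undirected graph. Its *rank* is the number of edges in a spanning forest. The probability that the two labels agree in every pair is $2^{-\mathrm{rank}}$. Adding pairs that touch $a$ previously untouched states raises the rank by at least $a/2$. Indeed, a pair with an untouched endpoint raises the rank by one and touches at most two new states.

## 4. LEARNING IN THE RESET-ON-DEFAULT MODEL

This section proves two theorems.

**Theorem 1.** *There is an efficient algorithm in the Reset-on-Default Model that, for uniformly almost all automata, makes $O(n\log(n/\delta))$ prediction mistakes on every walk and*
$$O\big((n^2/\delta)\log^7(n/\delta)\big)$$
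*default mistakes in expectation over the walk.*

**Theorem 2.** *There is an efficient algorithm in the Reset-on-Default Model that, for uniformly almost all automata, makes no prediction mistakes and $O((n^3/\delta)\log(n/\delta))$ expected default mistakes.*

### 4.1. Combinatorics

**Lemma 3.** *For every graph, all states $p,q$, and all $k\ge1$,*
$$\Pr[k\le d(p,q)<\infty]\le2^{-k}.$$

*Proof.* We may assume that some labeling $\gamma_0$ has $k\le d(p,q)<\infty$. Let $x$ be a shortest distinguishing word under $\gamma_0$. For $0\le i<k$, let $\pi_i$ be the pair reached from $\{p,q\}$ on the first $i$ letters of $x$. By minimality, the value of $d$ on $\pi_i$ under $\gamma_0$ is exactly $|x|-i$. Thus the $\pi_i$ are different pairs of distinct states.

Suppose some of them form a cycle, and let $\pi_i$ have the largest index on it. Every other pair on the cycle joins states with equal $(|x|-i)$-signatures under $\gamma_0$. By transitivity so does $\pi_i$, a contradiction.

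The pairs therefore have rank $k$. Every labeling with $d(p,q)\ge k$ agrees on all of them. ∎

Put
$$D=\lceil\log(2n^2/\delta)\rceil .$$
By Lemma 3, all finite values of $d(p,q)$ are less than $D$, except with probability $\binom n2 2^{-D}\le\delta/4$. Fact A with $d=D$ now proves Theorem 2.

For Theorem 1 we measure the depth needed at each state. Let $d(q)$ be the largest finite value of $d(p,q)$, or 0 if there is none, and put
$$e(q)=1+\max\{d(q),\,d(q0),\,d(q1)\}.$$
A signature of depth $e(q)$ identifies $q$ and both its successors up to equivalence. For an absolute integer constant $C$, fixed below, set
$$L=CD,\qquad m=D(L+1)+1,\qquad m'=\lceil2m\log m\rceil+m+D,\qquad \Lambda=\lceil28n^2Dm'/\delta\rceil .$$
For a state $p$ of the reduced automaton and an infinite word $\omega$, let $E(p,\omega)$ be the maximum of $e$ over the first $m$ distinct states visited from $p$ along $\omega$. We count $p$ itself, and use all visited states if there are fewer than $m$.

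**Definition 1.** An automaton is *tame* if its reduced automaton satisfies the following conditions, where $\omega$ is uniformly random.

- **(T1)** $e(q)\le D$ for every $q$.
- **(T2)** For all $p\ne q$, with probability at most $2^{D+1-L/2}$ there is a prefix $x$ of $\omega$ such that $p\langle x\rangle=q\langle x\rangle$, $px\ne qx$, and the walk from $p$ along $x$ visits at least $L$ distinct states.
- **(T3)** $\sum_p\mathbf E_\omega\big[2^{E(p,\omega)}\big]\le\Lambda$.

These conditions do not involve the start state. Condition (T2) says that confusion between two states rarely survives much exploration. Condition (T3) says that states needing deep signatures are rare, even when weighted by how many states lead to them.

**Lemma 4.** *Uniformly almost all automata are tame.*

The proof is in Appendix A.

### 4.2. Algorithm

For the rest of this section the target is tame and reduced, with at most $n$ states. Put
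$$N_j=L2^{j+1},\qquad \mu=\lceil L\Lambda/n\rceil,\qquad R=90DL^2\Lambda,\qquad P=29nD .$$
Since $R\le C^{O(1)}2^{O(D)}$, we can fix $C$ so that, for all $n$ and $\delta$,
$$nDR\,2^{2D+2-L/2}\le2^{-D}.\tag{1}$$

Algorithm **Deepen** first obtains $\Sigma_D(q_0)$ by Fact A. It then enters the *main stage* described below. If that stage completes $R$ runs or makes $P$ prediction mistakes, the algorithm switches permanently, at the end of the run, to **Reset** with depth $D$.

*The dictionary.* The algorithm keeps a set of trees closed under taking subtrees, initially generated by $\Sigma_D(q_0)$. Nothing is ever removed. An *entry* is a member that no other member extends. For a member $\sigma$, let $\mathrm{ext}(\sigma)$ be the first entry, in some fixed order, that equals or extends $\sigma$. Each entry has a *penalty*, initially zero. All changes to the dictionary and the penalties take effect at the end of the current run.

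*Tracking.* At trial $t$ the algorithm holds a tree $\sigma_t$, which it uses as a signature of $q_t$. A run begins in *tracking* mode, in which $\sigma_t$ is always an entry. The *window* $W_t$ of a tracking trial consists of the $L$ distinct entries held most recently before trial $t$ in this run, or all of them if there are fewer. Figure 1 describes one trial.

> 1. If $t=0$, set $\sigma_0=\Sigma_D(q_0)$. Otherwise set $\sigma_t=\mathrm{ext}(\sigma_{t-1}/b_t)$ when tracking, and $\sigma_t=\sigma_{t-1}/b_t$ when not.
> 2. When tracking, let $j$ be the depth of $\sigma_t$. Open a sample for $\sigma_t$ if $j<D$, every entry of $W_t$ has depth at least $j$, and no sample for $\sigma_t$ is already open.
> 3. If $\sigma_t$ is empty or the preceding prediction of this run was wrong, output "?". Otherwise output the root label of $\sigma_t$.
> 4. Observe the label, and update the open samples and their tests.
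> 5. When tracking, if $\sigma_t$ has a positive penalty, reduce it by one and stop tracking. Also stop tracking if the prediction was wrong or a test has just ended.

**FIG. 1.** One trial of the main stage of **Deepen**.

*Samples.* A sample opened at trial $t$ for a tree $\sigma$ of depth $j$ records the labels from trial $t$ onward and the intervening input bits. It closes at the first label that contradicts $\sigma$, or else at trial $t+j+1$.

A reset never cuts a sample short. Indeed, through trial $t+j$ the held trees extend the corresponding subtrees of $\sigma$. They are therefore nonempty, and a wrong prediction in this interval closes the sample.

*Tests.* A test of $\sigma$ uses up to $2N_j$ successive samples, possibly from many runs. After $N_j$ samples it forms a *candidate* $\sigma^+$. This extends $\sigma$ by giving each word of length $j+1$ its majority label in those samples, with ties broken arbitrarily.

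The test *fails* as soon as a sample contradicts $\sigma$, or a sample in its second half contradicts $\sigma^+$. The next sample for $\sigma$ then starts a new test. If all $2N_j$ samples are consistent in this sense, the test *passes*, and $\sigma^+$ and its subtrees join the dictionary.

*Alarms.* There are two kinds of alarm, each with a site and a weight.

- A failed test of a depth-$j$ tree has weight $2N_j$. Its site is the trial at which the offending sample was opened.
- A prediction mistake has weight $\mu$. Its site is the last tracking trial of the run.

An alarm with site $t$ adds twice its weight to the penalty of every entry in $W_t$.

This completes the description. The main stage has at most $R$ runs, each with at most one prediction mistake. A test that ends in a run has a sample open at the last tracking trial, so at most $D+1$ tests end per run. The dictionary and all counters therefore have polynomial size, and the algorithm is efficient.

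We now analyze the main stage. The first lemma makes no assumption about where samples are opened.

**Lemma 5.** *Except with probability $2^{-D}$, both of the following hold throughout.*

*(a) Every tree in the dictionary is genuine.*

*(b) If $\sigma$ fits exactly one state $p$, every candidate formed for $\sigma$ fits $p$.*

*Proof.* Consider one test of a depth-$j$ tree $\sigma$, and put $\theta=2^{-j-1}$. Its samples are disjoint in time, and each reads fresh random bits.

If the candidate is not genuine, then each later sample contradicts it with conditional probability at least $\theta$, whatever its initial state. Such a candidate passes with probability at most $(1-\theta)^{N_j}\le e^{-L}$.

Now suppose $\sigma$ fits only $p$, and fix a word $y$ of length $j+1$. Give each sample in the first half a factor $Z$. Set $Z=0$ if the sample contradicts $\sigma$ or is never opened. Otherwise set
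$$Z=\begin{cases}1/2&\text{if it reads $y$ and ends with the label }\gamma(py),\\ 2&\text{if it reads $y$ and ends with the other label},\\ 1&\text{if it does not read }y.\end{cases}$$
A sample opened at $p$ has conditional mean $1-\theta/2$. A sample opened elsewhere contradicts $\sigma$ with probability at least $2\theta$, so its conditional mean is at most $1-2\theta+\theta$. Hence the product of the $N_j$ factors has mean at most $e^{-L/2}$.

If a candidate is formed and disagrees with $p$ at $y$, this product is at least 1. By Markov's inequality and a union bound over $y$, this test violates (b) with probability at most $2^De^{-L/2}$.

While the dictionary is genuine, each run starts at most $nD$ tests. A union bound over the first $nDR$ tests, with (1), completes the proof. ∎

Call a signature $\Sigma_j(p)$ *settled* if $j\ge e(p)$. A settled tree fits only one state, and $\Sigma_D(q_0)$ is settled by (T1). When the dictionary is genuine, we have
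$$\sigma\text{ is a settled entry fitting }p\quad\Longrightarrow\quad \mathrm{ext}(\sigma/b)\text{ fits }pb\text{ and no other state}.\tag{2}$$
This holds because $\sigma/b$ fits only $pb$, and the same is then true of each genuine extension of it.

**Lemma 6.** *Except with probability $2^{-D}$, the following holds in every run with a genuine dictionary. If $t$ is a tracking trial and all entries of $W_t$ are settled, then $\sigma_t$ fits $q_t$ and no other state.*

*Proof.* If $W_t$ contains every entry held earlier in the run, apply (2) inductively from trial 0.

Otherwise, choose $s<t$ so that the entries held in $[s,t)$ are exactly the $L$ entries of $W_t$. Let $p$ be the state that $\sigma_s$ fits, and let $x=b_{s+1}\cdots b_{t-1}$. By (2), $\sigma_u$ fits only $pb_{s+1}\cdots b_u$ for $s\le u\le t$.

Two different entries cannot fit the same state, since one would extend the other. So the walk from $p$ along $x$ visits $L$ distinct states. The predictions before trial $t$ were correct, so $p\langle x\rangle=q_s\langle x\rangle$. If the conclusion fails, then $px\ne q_sx$. In that case $p\ne q_s$, and the event in (T2) occurs for this pair.

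Call a tracking trial $s$ *astray* if $\sigma_s$ does not fit $q_s$. Given such a trial, a prediction mistake occurs in $[s,s+D]$ with probability at least $2^{-D}$. A run has at most one prediction mistake, so its expected number of astray trials is at most $(D+1)2^D$. By (T2), the total failure probability is at most
$$R\,(D+1)2^D\cdot2^{D+1-L/2},$$
which is at most $2^{-D}$ by (1). ∎

Consider a sample for a depth-$j$ tree $\sigma$, opened at state $p$. Let $\omega$ be the remainder of the run's infinite input word. Call the sample *marked* if it belongs to the first test of $\sigma$, the tree $\sigma$ fits $p$, and $E(p,\omega)>j$.

**Lemma 7.** *Except with probability $2^{-D}$, fewer than $8DL\Lambda$ runs contain a marked sample.*

*Proof.* For each $p$ and $j$, at most $2N_j$ samples satisfy the first two conditions. These conditions are determined when the sample is opened, and at that moment $\omega$ is uniform. Given any history up to the start of a run, the expected number of later marked samples is thus at most
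$$\sum_p\sum_{j\ge0}2N_j\Pr[E(p,\omega)>j]\le4L\sum_p\mathbf E\big[2^{E(p,\omega)}\big]\le4L\Lambda .$$
The conditional probability of another $8L\Lambda$ runs with marked samples is therefore at most $1/2$. Apply this $D$ times in succession. ∎

The next lemma shows that the restriction in step 2 does not stall the algorithm.

**Lemma 8.** *Suppose the dictionary is genuine and a run holds an unsettled entry while tracking. Then that run opens a sample that is marked or that follows a failed test of the same tree.*

*Proof.* Let $t_0$ be the first tracking trial with an unsettled entry. By (2), $\sigma_u$ fits only $q_u$ for every $u\le t_0$. The depth of $\sigma_{t_0}$ is less than $e(q_{t_0})\le D$.

If $W_{t_i}$ contains an entry shallower than $\sigma_{t_i}$, let $t_{i+1}$ be the last earlier trial holding that entry. All entries held in $[t_{i+1},t_i)$ belong to $W_{t_i}$, so at most $L$ distinct states are visited in this interval. The depths decrease, so the process stops at some $t_k$ with $k<D$.

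Let $j$ be the depth of $\sigma_{t_k}$. Every entry of $W_{t_k}$ has depth at least $j$. Hence step 2 opens a sample for $\sigma_{t_k}$ unless one is already open. In either case such a sample was opened at a trial $s\in[t_k-D,t_k]$, and its tree fits $q_s$.

From $s$ through $t_0$ the walk visits at most $D+kL+1\le m$ distinct states. Therefore $E(q_s,\omega)\ge e(q_{t_0})>j$. If the sample belongs to the first test of its tree, it is marked. Otherwise an earlier test of that tree has failed. ∎

*Proof of Theorem 1.* Assume the conclusions of Lemmas 5, 6 and 7. We show that the algorithm never leaves the main stage. Consider the end of any run of that stage, and let $A$ be the total weight of the alarms so far. We account for the penalties of unsettled entries.

*Penalty issued.* The window at the site of every alarm contains an unsettled entry. Otherwise, by Lemma 6, the tree held there fits only the current state. By Lemma 5(b), any candidate for that tree also fits the state, so neither kind of alarm could arise. Unsettled entries have thus received total penalty at least $2A$.

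*Penalty removed.* A run removes at most one unit, and only from an entry that it holds while tracking. Each failed test has weight equal to the maximum length of the next test of its tree. So at most $A$ samples follow failed tests. By Lemmas 7 and 8, at most $A+8DL\Lambda$ units have been removed from unsettled entries.

*Penalty remaining.* An entry in a window had penalty zero at the start of that run, since tracking continued past it. Its remaining penalty therefore comes from a single run.

If the entry has depth $j$, step 2 ensures that it is penalized only for tests of depth at most $j$. Its remaining penalty is thus at most $4(D+1)N_j+2\mu$. There are at most $nD$ nonempty unsettled signatures, and by (T3) their values $N_j$ sum to at most
$$\sum_q\sum_{0\le j<e(q)}L2^{j+1}\le2L\sum_q2^{e(q)}\le2L\Lambda .$$
The total remaining on present and former unsettled entries is therefore at most
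$$8(D+1)L\Lambda+2nD\mu\le20DL\Lambda.$$

Combining the three estimates gives $2A\le A+28DL\Lambda$, so
$$A\le28DL\Lambda .$$
The number of prediction mistakes is at most $A/\mu\le28nD<P$.

Every completed run raises an alarm, passes a test, or removes a unit of penalty. There are at most $A$ alarms. At most $nD$ tests pass, since a tree that passes ceases to be an entry. The total penalty issued to all entries is at most $2LA$. Hence the number of completed runs is at most $(2L+1)A+nD<R$. Neither limit is reached.

It follows that the algorithm switches to **Reset** with probability at most $3\cdot2^{-D}$. By Fact A, its expected number of defaults is at most
$$O(D2^D)+R+3\cdot2^{-D}\cdot O(nD2^D)=O\big((n^2/\delta)K^7\big).$$
On every walk it makes at most $P=O(nK)$ prediction mistakes. Lemma 4 completes the proof. ∎

## 5. LEARNING WITHOUT A RESET

As in [6, Section 5], we now take the graph to be strongly connected, with $n$ states. Let $r$ and $\ell$ be the least positive integers with
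$$r^2\sqrt{n2^{-r}}\le\frac\delta8,\qquad \ell^2\sqrt{n2^{-\ell}}\le\frac\delta{8n}.$$
Then $2^r=O(nK^4/\delta^2)$ and $2^\ell=O(n^3K^4/\delta^2)$. Assume $n\ge4r$, and put
$$k=\Big\lceil r+\frac{r^2}{\log(n/r)-1}\Big\rceil,\qquad B=\frac{n^5}{\delta^3}+\frac{n^32^k}{\delta}.$$

**Theorem 9.** *There is an algorithm in the No-Reset Model that, for uniformly almost all strongly connected automata, makes $\tilde O(B)$ prediction mistakes on every walk and $\tilde O(B)$ expected default mistakes. Its time per trial is polynomial in $B$. For fixed $\delta$ we have $B=\tilde O(n^5)$, and for $\delta=n^{-c}$ with $c$ fixed we have $B=n^{5+7c+4c^2+o(1)}$.*

For comparison, when $\delta=n^{-c}$ the bounds of [6, Theorem 5] are $n^{21+18c+4c^2+o(1)}$ prediction mistakes and $n^{46+38c+8c^2+o(1)}$ defaults.

### 5.1. Combinatorics

A word $h$ is a *local homing sequence* for $q$ if $p\langle h\rangle=q\langle h\rangle$ implies $ph=qh$. The analysis in [6] credits each state visited with half a bit of evidence against a competing state $p$. We obtain a full bit until the competing walk meets the walk from $q$. After that, the competitors fall into few groups.

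**Lemma 10.** *Suppose the walk from $q$ along a fixed word $h$ visits at least $\rho$ distinct states. Then $h$ fails to be a local homing sequence for $q$ with probability at most $\rho^2\sqrt{n2^{-\rho}}$.*

*Proof.* Let $a_1,\dots,a_\rho$ be the first $\rho$ distinct states of the walk, first reached at times $t_1<\dots<t_\rho$. Call $p$ a *rival* if $ph\ne qh$, and say that it *survives* if $p\langle h\rangle=q\langle h\rangle$. Let $p_i$ be the position of its walk at time $t_i$. Then $p_i\ne a_i$, and survival requires equal labels on every pair $\{a_i,p_i\}$.

The *type* of a rival is $(i,p_i)$ for the least $i$ with $p_i\in\{a_1,\dots,a_\rho\}$. Rivals with no such $i$ form one further type. Types do not depend on the labels, and there are at most $\rho^2$ of them.

For a rival of the last type, the pairs have rank $\rho$. Some rival of that type survives with probability at most $\min\{1,n2^{-\rho}\}\le\sqrt{n2^{-\rho}}$.

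Now fix a type $(i,a)$. For each of its rivals, the first $i-1$ pairs have rank $i-1$ and do not touch $a_i,\dots,a_\rho$. The remaining pairs add rank at least $(\rho-i+1)/2$. Moreover, these remaining pairs are the same for all rivals of the type. The probability that one of them survives is therefore at most
$$\min\{1,\,n2^{-(i-1)}\}\cdot2^{-(\rho-i+1)/2}\le\sqrt{n2^{-\rho}}.$$
Sum over the types. ∎

Call $q$ *far* if some state is at distance at least $\ell$ from it, and *near* otherwise. Fix a state $z$ of largest stationary probability for the random walk. These choices depend only on the graph.

**Lemma 11.** *Except with probability $3\delta/8$, the state $z$ has a nonempty local homing sequence $h^*$ of length at most $k$, and the far states $q$ have nonempty local homing sequences $h_q$ of length at most $\ell$ with*
$$\sum_{q\text{ far}}2^{|h_q|}\le64\,\ell^6n^3/\delta^2 .$$

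*Proof.* Fact B and Lemma 10 give $h^*$ except with probability $\delta/8$.

For each far $q$, fix a path of length $\ell$ from $q$ with no repeated state. Let $h_q$ be its shortest nonempty prefix that is a local homing sequence for $q$, with $|h_q|=\infty$ if there is none. The prefix of length $i-1$ visits $i$ states, so
$$\Pr[|h_q|\ge i]\le i^2\sqrt{n2^{-i}}\qquad(1\le i\le\ell).$$
The case $i=1$ is trivial. Taking $i=\ell$ shows that all the $h_q$ exist, except with probability $\delta/8$.

The same estimate gives $\mathbf E\big[2^{\min(|h_q|,\ell)/2}\big]\le\ell^3\sqrt n$. Except with a further probability $\delta/8$, Markov's inequality yields $\sum_q2^{|h_q|/2}\le8\ell^3n^{3/2}/\delta$. Squaring proves the bound. ∎

### 5.2. Algorithm

Put $\ell^*=\max\{\ell,k\}$. The algorithm keeps a copy of **Deepen**, with confidence parameter $\delta/2$, for each observed input/output pair $(x,o)$ with $1\le|x|\le\ell^*$. A copy is *active*, *idle* or *discarded*. Let $P=\tilde O(n)$ and $T=\tilde O(n^2/\delta)$ be its two mistake bounds from Theorem 1. Each trial proceeds as follows.

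1. Give the input bit to the active copies. If any of them predicts a label, follow the first that does. Otherwise output "?".
2. Give the observed label to the active copies. Those that defaulted become idle.
3. For each pair $(x,o)$ as above that is a suffix of the history, create its copy if necessary. If that copy is new or idle, start a run of it, using the current label as trial 0.

A copy is discarded as soon as it exceeds $P$ prediction mistakes or its **Reset** stage identifies more than $n$ states.

**Lemma 12.** *The algorithm makes at most $(P+1)n2^{\ell^*+1}=\tilde O(B)$ prediction mistakes, and its time per trial is polynomial in $B$.*

*Proof.* Each input word has at most $n$ possible outputs, so at most $n2^{\ell^*+1}$ copies are created. Every prediction mistake is also a mistake of a copy, and no copy makes more than $P+1$. Each copy takes polynomial time per trial. ∎

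**Lemma 13.** *Suppose the target is tame for the parameter $\delta/2$ and satisfies the conclusion of Lemma 11. Then the expected number of defaults is $\tilde O(B)$.*

*Proof.* Let $h$ be one of the sequences in Lemma 11, and let $q$ be its state. Every run of the copy for $(h,q\langle h\rangle)$ begins at $qh$ and reads fresh random bits. This copy therefore operates in the Reset-on-Default Model. It is never discarded, and it starts at most $T+1$ runs in expectation.

When the algorithm defaults at trial $t$, no copy is active after step 2. Consequently, if the walk is at $q$ at a trial $u\ge t$ and then reads $h$, this copy starts a run during $[t,u+|h|]$.

*Far states.* Fix a far state $q$. Select the first default at $q$, and then repeatedly the first default at $q$ more than $\ell$ trials after the last selected one. Each selected default is followed by $h_q$ with conditional probability $2^{-|h_q|}$, and different successes yield different runs of its copy. Thus at most $2^{|h_q|}(T+1)$ defaults are selected in expectation. The expected number of defaults at far states is at most
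$$(T+1)(\ell+1)\sum_{q\text{ far}}2^{|h_q|}=\tilde O(n^5/\delta^3).$$

*Near states.* Begin an *episode* at each default at a near state that is not already inside an episode. End it when the walk has next read $h^*$ starting from $z$. Each episode starts a run of the copy for $h^*$, so there are at most $T+1$ episodes in expectation.

From a near state, the walk reaches $z$ in fewer than $\ell$ steps with probability at least $2^{-\ell}$. An episode therefore spends at most $\ell2^\ell$ expected trials at near states before reaching $z$.

From then on, group the excursions from $z$ into blocks of $k$. The mean return time to $z$ is the reciprocal of its stationary probability, and so is at most $n$. The blocks are independent and identically distributed, with mean length at most $kn$. Each begins with $h^*$ with probability at least $2^{-k}$. By Wald's identity, the episode ends within $kn2^k$ further steps in expectation.

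These estimates hold given any history at the start of the episode. The expected number of defaults at near states is therefore at most
$$(T+1)(\ell2^\ell+kn2^k+1)=\tilde O(B).\qquad∎$$

*Proof of Theorem 9.* By Lemmas 4 and 11, the hypotheses of Lemma 13 fail with probability at most $\delta/2+3\delta/8<\delta$. Lemmas 12 and 13 give the mistake and time bounds.

For fixed $\delta$ we have $r=\log n+O(\log\log n)$, so $k=2\log n+O(\log\log n)$. For $\delta=n^{-c}$ we have $r=(1+2c+o(1))\log n$, so $k=(2+6c+4c^2+o(1))\log n$. Substitution gives the stated values of $B$. ∎

## 6. EXTENSIONS

### 6.1. Very Small Failure Probabilities

Like [6, Theorem 5], Theorem 9 is polynomial only when $1/\delta$ is polynomial in $n$. The reason is the quadratic term in Fact B. Choosing the homing sequence after the labels have been drawn avoids this term over a much wider range.

**Theorem 14.** *For all sufficiently large $n$, if $r\le n^{1/5}$, the mistake and time bounds of Theorem 9 also hold with $k=12r$. In particular, they are bounded by a fixed polynomial in $n/\delta$ whenever $\delta\ge2^{-n^{1/6}}$.*

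*Proof.* It suffices to find $h^*$ of length at most $12r$, except with probability $\delta/8$.

Suppose first that some state $v$ is at distance at least $r$ from some state $u$. Follow a shortest path from $z$ to $u$, and then one to $v$. The first $2r$ steps, or the whole walk if it is shorter, visit at least $r$ distinct states. Lemma 10 applies.

Now suppose all distances are less than $r$. For each state $v$, let $x_v$ follow a shortest path from $z$ to $v$ and a shortest path back. For $p\ne z$, let $f(p)$ be the fraction of states $v$ with $p\langle x_v\rangle=z\langle x_v\rangle$ and $px_v\ne z$.

Draw $v_1,\dots,v_r$ independently and uniformly. Let $U_i$ consist of $z$ and the states on the first $i$ closed walks, so $|U_i|\le2r^2$. If all the $v_i$ are counted by $f(p)$, then the labels agree on a set of pairs of distinct states that touches all of $U_r$. These pairs do not depend on the labels. Hence
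$$\mathbf E[f(p)^r]\le\mathbf E\big[2^{-|U_r|/2}\big].$$

Put $g=\lceil\frac25\log n\rceil$. The distance from $U_{i-1}$ to $v_i$ is less than $g$ with conditional probability at most $2r^22^g/n\le4n^{-1/5}$. Otherwise $|U_i|\ge|U_{i-1}|+g$. It follows that
$$\mathbf E[f(p)^r]\le(5n^{-1/5})^r.$$
By Markov's inequality, $f(p)\le10n^{-1/5}$ for all $p\ne z$, except with probability $n2^{-r}\le\delta/8$.

Fix such a labeling, and let $h$ be the concatenation of six independent random words $x_v$. The expected number of states $p$ with $p\langle h\rangle=z\langle h\rangle$ and $ph\ne z$ is at most $n(10n^{-1/5})^6$. This is less than 1 for large $n$, so some such $h$ is a local homing sequence for $z$. If it is empty, append a letter. ∎

### 6.2. A Lower Bound for Learners That Never Predict Wrongly

The factor $1/\delta$ in Theorem 2 cannot be removed, even with unlimited computation.

**Theorem 15.** *Let $\delta\le1/100$ and $n\ge32(2K+3)$. Suppose that, for uniformly almost all automata, a learner in the Reset-on-Default Model makes no prediction mistakes and at most $T$ expected defaults. Then $T=\Omega(n^2/(\delta K^2))$.*

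*Proof.* Let $s\ge32$ be the largest power of two not exceeding $n/(2K+3)$. Choose the integer $h$ with $32\delta<s2^{-h}\le64\delta$, so that $1\le h\le K$. Suppose for a contradiction that $T\le s2^h/64$.

We construct a random graph. A binary tree with $s-1$ states and root $q_0$ has $s$ outgoing edges, called *branches*. On a separate line $u_0,\dots,u_h$, both letters advance one step, and both lead from $u_h$ to $q_0$.

Independently, each branch is *plain* with probability $1/2$, meaning that it leads to $u_0$. Otherwise it leads to the first of its own states $c_0,\dots,c_h$ and receives a uniform word $y\in\{0,1\}^h$. For $j<h$, the letter $y_{j+1}$ leads from $c_j$ to $c_{j+1}$, and the other letter leads to $u_{j+1}$. Both letters lead from $c_h$ to $q_0$. At most $s(2K+3)\le n$ states are used, and the others are unreachable.

The *type* of a non-plain branch consists of its word and its labels. Each such type has probability $2^{-2h-2}$. Call it *deceptive* if $\gamma(c_j)=\gamma(u_j)$ for $j<h$ and $\gamma(c_h)\ne\gamma(u_h)$. A *passage* $(i,y)$ takes branch $i$ and then reads $y$. Replacing a plain branch $i$ by the deceptive type with word $y$ changes only the label observed at the end of this passage.

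Let $\mathcal E$ be the event that the learner makes no prediction mistake and at most $s2^h/8$ defaults, at least $s/4$ branches are plain, and none is deceptive. Markov's and Chebyshev's inequalities give
$$\Pr[\mathcal E]\ge1-\delta-\tfrac18-\tfrac4s-s2^{-h-2}\ge\tfrac34-17\delta>\tfrac12 .$$

On $\mathcal E$ the last run is infinite, so almost surely every passage is completed. At least $s2^h/8$ passages through plain branches therefore end in a correct prediction the first time they are completed.

For each such passage, make the replacement above, keeping the other labels, the input bits and the learner's coins fixed. The learner now makes a prediction mistake. The replacement multiplies the probability of the outcome by $2^{-2h-1}$. It can also be undone uniquely, because the result has exactly one deceptive branch. A prediction mistake thus has probability greater than
$$\tfrac12\cdot\frac{s2^h}{8}\cdot2^{-2h-1}=\frac{s2^{-h}}{32}>\delta .$$
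But this probability is at most $\delta$ for each fixed graph, a contradiction. Hence $T>s2^h/64\ge s^2/(4096\,\delta)$. ∎

## APPENDIX A

### Proof of Lemma 4

Fix the graph. We show that each condition adds at most $\delta/4$ to the failure probability. For (T1) this was shown after Lemma 3.

*Condition (T2).* Fix states $p,q$ of the original graph and a word $\omega$. Let $x$ be the shortest prefix on which the walk from $p$ visits $L$ distinct states of that graph. The event in (T2), for the classes of $p$ and $q$, requires that $x$ exist, that $px\ne qx$, and that $p\langle x\rangle=q\langle x\rangle$.

When the first two requirements hold, the pairs along the two walks have rank at least $L/2$. The event therefore has probability at most $2^{-L/2}$ over the labels. Average over $\omega$, sum over $p,q$, and apply Markov's inequality. Except with probability $\delta/4$, every pair satisfies (T2) with the bound
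$$(4n^2/\delta)2^{-L/2}\le2^{D+1-L/2}.$$

*Condition (T3).* Replace $e$ by $\bar e=\min\{e,D\}$, and define $\bar E$ accordingly. This changes nothing when (T1) holds. For a fixed state $q$, Lemma 3 gives $\Pr[e(q)\ge i+1]\le3n2^{-i}$ for all $i\ge0$. Hence
$$\mathbf E\big[2^{\bar e(q)}\big]\le\sum_{i=0}^{D-1}2^{i+1}\cdot3n2^{-i}=6nD .$$

Fix $p$ and $\omega$. Let $S$ consist of the first $m'$ distinct states of the walk in the original graph, or all its states if there are fewer. The set $S$ does not depend on the labels. Let $F$ be the event that $|S|=m'$ and that $S$ meets at most $m$ equivalence classes. Outside $F$, each of the first $m$ classes visited has a representative in $S$.

On $F$, some $m$-state automaton reproduces the labels along the prefix of $\omega$ that first covers $S$. There are at most $m^{2m}2^m$ such automata with a fixed start state. Each reproduces the labels with probability at most $2^{-m'}$. Thus $\Pr[F]\le2^{-D}$, and
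$$\mathbf E\big[2^{\bar E(p,\omega)}\big]\le\sum_{q\in S}\mathbf E\big[2^{\bar e(q)}\big]+2^D\Pr[F]\le7nDm' .$$

Average over $\omega$ and sum over the original states $p$. By Markov's inequality, the resulting sum is at most $28n^2Dm'/\delta\le\Lambda$, except with probability $\delta/4$. The sum over equivalence classes is no larger. ∎
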